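# The Cost of Coarsened Statistics in Large Scale Ising Model Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

The guarantees of the CLIME estimator need only an entrywise approximation of the covariance matrix, so a sparse Gaussian graph can be recovered from $p^2$ coarsely rounded averages. We ask whether binary data admit any comparable summary. We consider zero-field Ising models of fixed degree $d$, with nonzero couplings between two constants. A summary is any list of bounded statistics chosen in advance, whose expectations are known up to a worst-case error $\tau$. For every $d\ge4$ and $\gamma<1/2$, there are coupling bounds under which graph recovery at $\tau=p^{-\gamma}$ requires more than $p^{\lfloor d/2\rfloor-3}$ statistics, whatever the statistics and the decoder. The bound is unconditional and nearly tight in both parameters: $p^{\lceil d/2\rceil+2}$ statistics suffice at a small constant $\tau$, and $p^2$ suffice at $\tau=c/\sqrt p$. In contrast, a constant number of adaptive rounds, each with $p^2$ statistics of constant accuracy, recovers the graph.

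## 1 Introduction

Suppose we observe $n$ independent samples of a $p$-dimensional random vector with covariance $\Sigma_0$ and precision matrix $\Omega_0$, and wish to recover its conditional independence graph when $n\ll p$. For Gaussian data, the graph is the support of $\Omega_0$. Given a matrix $\mathbf C$, the CLIME estimator [8] solves

$$\min\|\hat\Omega\|_1\quad\text{s.t.}\quad\|\mathbf C\hat\Omega-\mathbf I\|_\infty\le\lambda. \tag{1}$$

If the columns of $\Omega_0$ have $\ell_1$ norm at most $M$ and $\|\mathbf C-\Sigma_0\|_\infty\le\tau$, then $\lambda=M\tau$ gives entrywise error at most $4M^2\tau$. Nothing else about $\mathbf C$ matters.

Wang, Banerjee, Hsieh, Ravikumar and Dhillon [24] scaled (1) to a million variables and described two ways of presenting the data to the solver. One keeps the samples and multiplies by them in every iteration. The other replaces the samples by a coarsened covariance matrix, in which each entry may be moved by $c\sqrt{\log p/n}$. The guarantee above covers both.

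The second option has a natural analogue for any graphical model. Each machine averages a fixed list of statistics over its samples, the averages are merged and rounded, and the samples are discarded. We study this design for the Ising model, the basic graphical model for binary data. The setting looks favorable, since the covariance is a sufficient statistic and $O(\log p)$ samples determine a bounded-degree graph [22, 4, 23, 18].

In this paper, we determine the cost of the design up to an additive constant in the exponent.

First, we prove a lower bound for *all* bounded statistics. For every $\gamma<1/2$ and suitable constant coupling bounds, accuracy $p^{-\gamma}$ requires $p^{d/2-O(1)}$ statistics on graphs of degree $d$. A smaller summary that must tolerate perturbations at the level of the sampling noise therefore needs nearly $p$ samples instead of $O(\log p)$.

Second, we show that both exponents are the right ones. Moments of order about $d/2$ suffice at constant accuracy, and the covariance suffices at accuracy $c/\sqrt p$. The worst-case size exponent thus stays at $d/2\pm O(1)$ as the accuracy improves, and then drops to at most $2$ at $\gamma=1/2$.

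Lastly, we observe that the obstacle disappears if the statistics may be revised a constant number of times. For binary data, the two options of [24] are far from interchangeable.

Our work belongs to the study of learning from reduced data. Montanari [21] and Bresler, Gamarnik and Shah [5] showed that computing parameters from sufficient statistics is hard unless NP = RP. Jayakumar et al. [15] recently learned Ising models from a moment table of constant accuracy, with order linear in the $\ell_1$ width, and asked for lower bounds on the order. For tables of constant accuracy, we determine the worst-case order in terms of the degree, with no complexity assumption. Bento and Montanari [2] gave an example in which low-dimensional marginals of different graphs agree up to $O(1/\sqrt p)$, but its degree grows linearly with $p$.

Our summaries are non-adaptive statistical queries [17]. Adaptivity gaps are known for other learning problems [16, 9]. A $p^{\Omega(d)}$ bound is known even with adaptivity for models with higher-order interactions [6], but it cannot hold for the pairwise models considered here. Our construction draws on broadcasting on trees [12], secret sharing against probes [13], and the simulation of interactions by auxiliary spins [20, 10, 7]. Hiding a model on random coordinates and applying Fourier analysis follows [3, 11]. The new ingredient is a tree that cancels an edge exactly while barely changing any low-order moment.

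**Notation:** We write $[p]=\{1,\dots,p\}$ and $\sigma^S=\prod_{i\in S}\sigma_i$. A function on $\{\pm1\}^p$ has the Fourier expansion $f=\sum_S\hat f(S)\sigma^S$. The norm $\|\cdot\|_\infty$ is elementwise. The letters $c,C$ denote positive constants that may change from line to line and never depend on $p$ or on the statistics.

## 2 Coarsened Summaries for Ising Models

An Ising model on $\{\pm1\}^p$ is a distribution

$$P_J(\sigma)\propto\exp\Big(\sum_{i<j}J_{ij}\sigma_i\sigma_j\Big),$$

where $J$ is symmetric with zero diagonal. Its graph is the support of $J$. Let $\mathcal I_p(d,\alpha,\beta)$ be the class of models with maximum degree at most $d$ and $\alpha\le|J_{ij}|\le\beta$ on every edge.

A *summary* of size $L$ is any map $\mathbf f:\{\pm1\}^p\to[-1,1]^L$. It is *$\tau$-tolerant* for the class if some decoder returns the graph of $P$ from every vector within $\ell_\infty$ distance $\tau$ of $\mathbb E_P\mathbf f$, for every $P$ in the class. Equivalently,

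$$\|\mathbb E_P\mathbf f-\mathbb E_Q\mathbf f\|_\infty>2\tau\quad\text{whenever $P$ and $Q$ have different graphs.} \tag{2}$$

This is the property of the Gaussian covariance that justifies coarsening in [24]. The decoder may use unlimited computation.

**Theorem 1** *Fix $d\ge4$ and $0<\gamma<\gamma'<1/2$. There are $\alpha,\beta>0$, depending only on $d,\gamma,\gamma'$, such that for all large $p$, every $p^{-\gamma}$-tolerant summary for $\mathcal I_p(d,\alpha,\beta)$ has size*

$$L>p^{\lfloor d/2\rfloor-6\gamma'}\ge p^{\lfloor d/2\rfloor-3}. \tag{3}$$

The proof uses a random pair of models that defeats any given smaller summary with probability $1-o(1)$. It therefore also covers randomly chosen statistics. For moments, a single pair suffices.

**Theorem 2** *With the parameters of Theorem 1 and all large $p$, there are $P,Q\in\mathcal I_p(d,\alpha,\beta)$ whose graphs differ in exactly one edge and which satisfy*

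$$|\mathbb E_P\sigma^S-\mathbb E_Q\sigma^S|\le p^{-\gamma}\qquad\text{for all }|S|\le\lfloor d/2\rfloor-1. \tag{4}$$

*Both covariance matrices have $O(1)$ nonzero entries per row.*

In particular, from degree six on, different graphs need not have separated covariances, even in the absence of long-range pairwise correlations. In terms of samples, we obtain the following.

**Corollary 1** *With the same parameters and large $p$, let $\mathbf f$ either have size at most $p^{\lfloor d/2\rfloor-3}$ or consist of the moments in (4). Suppose that the averages of $\mathbf f$ over $n\le p^{2\gamma}$ samples are perturbed adversarially by at most $2\sqrt{(d+2)\log p/n}$ each. Then every estimator based on the perturbed averages returns the wrong graph with probability at least $1/2-1/p$ for some model in $\mathcal I_p(d,\alpha,\beta)$.*

The hard models are constructed in Section 4, and the proofs are in Appendix A.

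## 3 Leveraging Precision, Order and Interaction

There are three ways around Theorem 1. The results of this section hold for all fixed $d,\alpha,\beta$ and are proved in Appendix B.

### 3.1 Precision and Order

**Theorem 3** *There is $c=c(d,\alpha,\beta)>0$ such that, for $\mathcal I_p(d,\alpha,\beta)$:*

*(a) the pairwise moments are $(c/\sqrt p)$-tolerant;*

*(b) the moments of order at most $\lceil d/2\rceil+2$ are $c$-tolerant.*

Part (a) follows from strong convexity of the log-partition function, by an argument like those in [21, 1]. It shows that the range $\gamma<1/2$ in Theorems 1 and 2 cannot be extended past $1/2$ for large $d$. Part (b) matches the exponent in (3) to within $6$, and the order in (4) to within $4$.

### 3.2 Interaction

Known algorithms for Ising models [4, 23, 18, 25] return to the samples repeatedly. The next statement is a variant of their guarantees, obtained from the Frank–Wolfe method with inexact gradients [14]. We include it to show that Theorem 1 is caused by fixing the statistics in advance.

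---

**Algorithm 1** Columnwise selection with coarsened gradients

1. **Input:** $W=d\beta$, $\alpha$, $\tau$, $T$. Set $\mathbf X=0\in\mathbb R^{p\times p}$.
2. **for** $t=0$ to $T-1$ **do**
3. &emsp;Obtain $\mathbf G$ with $\|\mathbf G-\mathbb E[\sigma(\tanh(\mathbf X^\top\sigma)-\sigma)^\top]\|_\infty\le2\tau$.
4. &emsp;For each column $i$, choose $j\ne i$ maximizing $|G_{ji}|$. Multiply the column by $\frac t{t+2}$, then subtract $\frac{2W}{t+2}\operatorname{sign}(G_{ji})$ from $X_{ji}$.
5. **end for**
6. **Output:** the pairs with $|X_{ji}|>\alpha/2$.

---

**Theorem 4** *For $P_J\in\mathcal I_p(d,\alpha,\beta)$ and $T\ge1$, the final iterate satisfies*

$$\|\mathbf X-J\|_\infty^2\le2e^{4W}\Big(\frac{8W^2}{T+2}+4W\tau\Big).$$

Thus constants $T$ and $\tau$ suffice for graph recovery. Step 3 can be carried out on a fresh batch of $O(\log p)$ samples. As in the low-rank implementation of [24], it uses two matrix multiplications and elementwise operations.

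## 4 Construction of the Hard Models

Fix $d,\gamma,\gamma'$ as in Theorem 1, and choose $\eta\in(0,1)$ with $\gamma'(1-\eta)>\gamma$. Set

$$k=\lfloor d/2\rfloor-1,\qquad N=2k+1,\qquad K=\Big\lceil\frac{k+1}{1-2\gamma'}\Big\rceil,\qquad\varepsilon=p^{-\gamma'}.$$

We first build two distributions on a tree. In one of them, a field of constant strength at the root is cancelled by many weak fields at the leaves. We then encode both as Ising models, and the root field becomes the extra edge.

### 4.1 Cancellation Tree

Consider the odd polynomial of degree $N$

$$q(x)=\frac{\int_0^x(1-u^2)^k\,du}{\int_0^1(1-u^2)^k\,du}=\sum_jq_jx^j.$$

Let $\tilde q(x_1,\dots,x_N)=\sum_{T\subseteq[N]}q_{|T|}\binom N{|T|}^{-1}x^T$ be its symmetric multilinear form, and put $c_0=1+(4N)^N\max_j|q_j|$. Choose an integer $b$ so large that $\theta=(4Nb)^{-1/2}$ satisfies $c_0\le\theta^{-\eta}$.

Let $I=[N]\times[b]$, viewed as $N$ *groups* of size $b$. For $y\in\{\pm1\}^I$, let $\bar y_i$ be the average of group $i$, and define

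$$\ell(y)=\tilde q(\bar y_1/\theta,\dots,\bar y_N/\theta),\qquad\Lambda=\max(\|\ell\|_\infty,1/\theta),\qquad h=\frac{\theta^{|I|}}{2\Lambda^2}.$$

The function $\ell$ is odd. None of these objects depends on $p$.

**Lemma 1** *(a) Let $e\in\{\pm1\}^I$ have independent entries of mean $\theta$. The conditional expectation of $\ell(e)$ given any $k$ or fewer groups equals $1$.*

*(b) If $|t|\le h$, the Fourier coefficient of $\log(1+\tanh(t)\ell)$ at any nonempty $T\subseteq I$ has absolute value at most $|t|\theta^{(1-\eta)|T|}$.*

Each node $v$ of the tree has a *scale* $a_v$ and a *field* $t_v$, and we write $\kappa_v=\tanh t_v$. The root has scale $1$ and field $h$. A node with $a_v\le\varepsilon$ is a leaf. Any other node is internal and has a child $(v,T)$ for every nonempty $T\subseteq I$. This child has scale $a_v\theta^{|T|}$, and its field is the Fourier coefficient of $\log(1+\kappa_v\ell)$ at $T$. By Lemma 1(b) and induction,

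$$|t_v|\le h\,a_v^{1-\eta}. \tag{5}$$

Since $\sum_{T\neq\emptyset}\theta^{2|T|}\le e^{1/4}-1<1/2$, we have $\sum_va_v^2\le2$. There are therefore at most $2\varepsilon^{-2}$ internal nodes, and at most $C\varepsilon^{-2}$ nodes in all.

The *logical variables*, denoted together by $\xi$, are:

- a *public* variable $z\in\{\pm1\}$;
- a *public* variable $y_v\in\{\pm1\}$ at each leaf;
- a vector of *private* variables $y_v\in\{\pm1\}^I$ at each internal node.

Define the signals $\zeta_{\rm root}=z$ and $\zeta_{(v,T)}=\prod_{i\in T}y_{v,i}$. The entries of $e_v=\zeta_vy_v$ are called *noise bits*. Each noise bit is a product of logical variables, at most one of which is public. Let

$$\mu(\xi)\propto\prod_{\text{noise bits }g}(1+\theta g),\qquad\nu(\xi)\propto\mu(\xi)\exp\Big(-hz+\sum_{v\text{ leaf}}u_vy_v\Big), \tag{6}$$

where $\tanh u_v=\kappa_v/\theta$. Note that $|u_v|\le\operatorname{artanh}(1/2)<0.6$.

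**Lemma 2** *Let $\chi$ be a product of at most $D$ distinct public variables and noise bits. Assume that for each internal $v$, the factors of $\chi$ taken from $e_v$ lie in at most $k$ groups. Then $|\mathbb E_\nu\chi-\mathbb E_\mu\chi|\le C_D\,\varepsilon^{1-\eta}$.*

### 4.2 Pairwise Encoding

The encoding must keep the private variables out of low-order moments, use only pairwise couplings, and have degree at most $d$.

**Lemma 3** *Let $r\ge2$, and let $V:\{\pm1\}^r\to(0,\infty)$ satisfy $V(-s)=V(s)$. There is an Ising interaction on $r$ terminals and finitely many auxiliary spins whose weight, summed over the auxiliary spins, is proportional to $V$. Each terminal has degree at most $1$, and each auxiliary spin has degree at most $3$.*

We call such an interaction a *gadget* for $V$.

**Bundles.** We partition the noise bits into *bundles*, which are arranged in *families*. The $N$ groups of $e_{\rm root}$ are $N$ bundles and form one family. Each internal node $v$ gives another family, whose $i$-th bundle collects group $i$ of $e_w$ over all internal children $w$ of $v$. The noise bits of the leaf children of $v$ join the first bundle. Empty bundles are dropped.

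A private variable occurs in at most $N+1$ bundles, $z$ occurs in $N$, and a leaf variable occurs in one.

**Bits.** We introduce the following $\pm1$ bits:

- one bit for each public variable;
- $K$ *shares* for each private variable, whose product defines that variable;
- $K$ *carries* $w_{g,1},\dots,w_{g,K}$ for each noise bit $g$.

Every bit is represented as the product of its own two *core spins*.

**Factors.** For a noise bit $g$, let $x_{g,j}$ be the product of the $j$-th shares of its private variables. Let $\mathrm{pub}(g)$ be its public variable, or $1$ if it has none. With $\theta_0=\theta^{1/(K+1)}$, each bundle $B$ has the factors

$$V_{B,0}=\prod_{g\in B}\Big(1+\theta_0\,\mathrm{pub}(g)\prod_{j=1}^Kw_{g,j}\Big),\qquad V_{B,j}=\prod_{g\in B}(1+\theta_0x_{g,j}w_{g,j}),\quad j\in[K].$$

We replace each factor by a gadget whose terminals are the core spins of the bits in that factor. Summing over the carries gives

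$$\sum_w\prod_{j=0}^KV_{B,j}\ \propto\ \prod_{g\in B}(1+\theta g). \tag{7}$$

**Fields.** For each leaf $v$, join its two core spins to a new auxiliary *switch spin*, with couplings $\omega$ and $-\omega$, where $\cosh2\omega=e^2$. This is a gadget for $\exp(-y_v)$. Also join the two core spins directly, with coupling $1$ in the model $P$ and $1+u_v$ in the model $Q$. Finally, in $Q$ only, join the two core spins of $z$ with coupling $-h$.

This defines $P$ and $Q$ on $m\le C\varepsilon^{-2}=Cp^{2\gamma'}$ spins. Their graphs differ in one edge, and their degrees are at most $N+1\le d$. Bundles have bounded size, so the gadgets come from a finite list independent of $p$. Hence all nonzero couplings lie in a fixed range $[\alpha,\beta]$ in absolute value.

By (7), $\xi$ has law $\mu$ under $P$ and law $\nu$ under $Q$. The ratio $Q/P$ is a function of $\xi$, so the two models have the same conditional law given $\xi$.

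We need two properties of a set $S$ of spins.

- $S$ *touches* a bundle if it contains an auxiliary spin of one of its gadgets or a core spin of one of its carries. Each spin touches at most one bundle. We call $S$ *good* if $|S|<K$ and $S$ touches at most $k$ bundles of each family.
- Associate each core spin with its own bit, and each auxiliary spin with the bits of its gadget. Two distinct spins are *close* if they have a common associated bit. Each spin is close to at most $C$ others. We call $S$ *paired* if each of its spins is close to another of its spins.

**Lemma 4** *(a) If $S$ is good, then $|\mathbb E_P\sigma^S-\mathbb E_Q\sigma^S|\le C\varepsilon^{1-\eta}$.*

*(b) If $S$ is not paired, then $\mathbb E_P\sigma^S=\mathbb E_Q\sigma^S=0$.*

## 5 Conclusions

A coarsened covariance matrix is enough to recover a sparse Gaussian graph. For Ising models of degree $d$, in the worst case over constant coupling bounds, a fixed summary needs either $p^{d/2-O(1)}$ entries or accuracy close to $p^{-1/2}$. Either resource suffices, as does a constant number of adaptive rounds.

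The lower bounds have two limitations. They concern worst-case perturbations, so they do not rule out estimators that exploit the independence of randomized rounding errors. They are also asymptotic, and the construction needs a very small $\alpha$ and a large $\beta$. It remains open to find the exact size exponent, the threshold for prescribed coupling bounds, and whether two adaptive rounds of $p^{O(1)}$ coarse statistics, with exponent independent of $d$, always suffice.

## References

[1] A. Anshu, S. Arunachalam, T. Kuwahara, and M. Soleimanifar. Sample-efficient learning of interacting quantum systems. *Nature Physics*, 17, 2021.

[2] J. Bento and A. Montanari. On the trade-off between complexity and correlation decay in structural learning algorithms. arXiv:1110.1769, 2011.

[3] A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour, and S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. In *STOC*, 1994.

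[4] G. Bresler. Efficiently learning Ising models on arbitrary graphs. In *STOC*, 2015.

[5] G. Bresler, D. Gamarnik, and D. Shah. Hardness of parameter estimation in graphical models. In *NIPS*, 2014.

[6] G. Bresler, D. Gamarnik, and D. Shah. Structure learning of antiferromagnetic Ising models. In *NIPS*, 2014.

[7] G. Bresler, F. Koehler, and A. Moitra. Learning restricted Boltzmann machines via influence maximization. In *STOC*, 2019.

[8] T. Cai, W. Liu, and X. Luo. A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. *JASA*, 106:594–607, 2011.

[9] A. Daniely and V. Feldman. Locally private learning without interaction requires separation. In *NeurIPS*, 2019.

[10] G. De las Cuevas and T. Cubitt. Simple universal models capture all classical spin physics. *Science*, 351, 2016.

[11] I. Diakonikolas, D. Kane, and Y. Sun. Optimal SQ lower bounds for robustly learning discrete product distributions and Ising models. In *COLT*, 2022.

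[12] W. Evans, C. Kenyon, Y. Peres, and L. Schulman. Broadcasting on trees and the Ising model. *Annals of Applied Probability*, 10, 2000.

[13] Y. Ishai, A. Sahai, and D. Wagner. Private circuits: Securing hardware against probing attacks. In *CRYPTO*, 2003.

[14] M. Jaggi. Revisiting Frank–Wolfe: Projection-free sparse convex optimization. In *ICML*, 2013.

[15] A. Jayakumar, S. Shukla, M. Vuffray, A. Lokhov, and S. Misra. Computationally sufficient statistics for Ising models. arXiv:2602.12449, 2026.

[16] S. Kasiviswanathan, H. Lee, K. Nissim, S. Raskhodnikova, and A. Smith. What can we learn privately? *SIAM Journal on Computing*, 40, 2011.

[17] M. Kearns. Efficient noise-tolerant learning from statistical queries. *JACM*, 45, 1998.

[18] A. Klivans and R. Meka. Learning graphical models using multiplicative weights. In *FOCS*, 2017.

[19] W. Kulpa. The Poincaré–Miranda theorem. *American Mathematical Monthly*, 104, 1997.

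[20] J. Martens, A. Chattopadhyay, T. Pitassi, and R. Zemel. On the representational efficiency of restricted Boltzmann machines. In *NIPS*, 2013.

[21] A. Montanari. Computational implications of reducing data to sufficient statistics. *Electronic Journal of Statistics*, 9, 2015.

[22] N. Santhanam and M. Wainwright. Information-theoretic limits of selecting binary graphical models in high dimensions. *IEEE Transactions on Information Theory*, 58, 2012.

[23] M. Vuffray, S. Misra, A. Lokhov, and M. Chertkov. Interaction screening: Efficient and sample-optimal learning of Ising models. In *NIPS*, 2016.

[24] H. Wang, A. Banerjee, C.-J. Hsieh, P. Ravikumar, and I. Dhillon. Large scale distributed sparse precision estimation. In *NIPS*, 2013.

[25] S. Wu, S. Sanghavi, and A. Dimakis. Sparse logistic regression learns all discrete pairwise graphical models. In *NeurIPS*, 2019.

## A Proofs of the Lower Bounds

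### A.1 Cancellation Tree

*Proof of Lemma 1:* (a) The polynomial $\tilde q(1+u_1,\dots,1+u_N)$ is symmetric and multilinear. On the diagonal it equals $q(1+u)=1+O(u^{k+1})$, so it has no monomials of degrees $1,\dots,k$. It therefore equals $1$ whenever at most $k$ of the $u_i$ are nonzero. By independence and multilinearity, taking the conditional expectation replaces each unconditioned argument $\bar e_i/\theta$ by $1$.

(b) Since $1/(b\theta)=4N\theta$, we have $|\hat\ell(T)|\le(c_0-1)\theta^{|T|}$. Also $|\tanh(t)\ell|\le1/2$, and $|\log(1+x)-x|\le x^2$ for $|x|\le1/2$. The coefficient is therefore at most

$$(c_0-1)|t|\theta^{|T|}+t^2\Lambda^2\le c_0|t|\theta^{|T|}\le|t|\theta^{(1-\eta)|T|}$$

in absolute value. ∎

*Proof of Lemma 2:* The map $\xi\mapsto(z,(e_v)_v)$ is a bijection. Under $\mu$, all of the new coordinates are independent, $z$ is uniform, and each noise bit has mean $\theta$.

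*Step 1: the likelihood ratio.* Let $\ell_v=\ell$ at internal nodes and $\ell_v(y)=y/\theta$ at leaves. Define

$$\rho_v=\frac{1+\kappa_v\ell_v(y_v)}{1+\kappa_v\zeta_v}=1+\frac{\kappa_v\zeta_v}{1+\kappa_v\zeta_v}\big(\ell_v(e_v)-1\big), \tag{8}$$

where the second form uses that $\ell_v$ is odd. We have $\rho_v>0$ and $|\rho_v-1|\le C|t_v|$.

Order the nodes so that parents precede their children. Under $\mu$, the conditional mean of $\rho_v$ given $z$ and the earlier noise bits is $1$. At an internal node, the definition of the fields gives

$$1+\kappa_v\ell(y_v)\ \propto\prod_{w\text{ child of }v}\exp(t_w\zeta_w)\ \propto\prod_{w\text{ child of }v}(1+\kappa_w\zeta_w).$$

Thus $\prod_v\rho_v$ telescopes to a constant multiple of the exponential in (6). Its mean under $\mu$ is $1$, so it equals $\nu/\mu$. Consequently,

$$\mathbb E_\nu\chi-\mathbb E_\mu\chi=\sum_v\delta_v,\qquad\delta_v=\mathbb E_\mu\Big[\chi\,(\rho_v-1)\prod_{w<v}\rho_w\Big].$$

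In the new coordinates, $\chi$ is a power of $z$ times $\prod_we_w^{S_w}$, for some sets $S_w$. Integrating out the later nodes gives

$$|\delta_v|\le C|t_v|\prod_{w\text{ strictly below }v}\theta^{|S_w|}. \tag{9}$$

*Step 2: the sets $S_w$.* We compute them by substituting $y_w=\zeta_we_w$ from the leaves upward. Call a leaf $w$ *active* if $y_w$ is a factor of $\chi$. For internal $w$, let $U_w$ be the symmetric difference of the sets $T$ over its active children $(w,T)$, and call $w$ active if $|U_w|$ is odd. The active nodes are exactly those that pass a factor $\zeta_w$ upward. For internal $w$, the set $S_w$ is the symmetric difference of $U_w$ and the set of entries of $e_w$ that are factors of $\chi$.

*Step 3: the individual terms.* If $v$ is a leaf, then $\delta_v=0$ unless $y_v$ or $e_v$ is a factor of $\chi$. By (5) and (9), the leaves contribute at most $CD\varepsilon^{1-\eta}$ in total.

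If $v$ is internal with no active child, then $S_v$ lies in at most $k$ groups. In this case $\delta_v=0$, by (8) and Lemma 1(a).

Suppose $v$ has an active child. Every active internal node also has one, so there is a path $v=v_0,v_1,\dots,v_r$ with $v_1,\dots,v_r$ active and $v_r$ a leaf. Write $v_{i+1}=(v_i,T_i)$. For $1\le i<r$, we have $S_{v_i}=T_i$ unless $v_i$ has a second active child or an entry of $e_{v_i}$ is a factor of $\chi$. Each kind of exception occurs at most $D$ times; for the first kind, this is because different side branches lead to different active leaves. The product in (9) is therefore at most

$$\theta^{-(2D+1)|I|}\,a_{v_r}/a_v\le C_D\,\varepsilon/a_v.$$

With (5), this gives $|\delta_v|\le C_D\,\varepsilon a_v^{-\eta}$.

Every such $v$ is an ancestor of one of at most $D$ active leaves. Along the ancestors of a leaf, the scales exceed $\varepsilon$ and consecutive scales have ratio at most $\theta$. Hence $\sum a_v^{-\eta}\le C\varepsilon^{-\eta}$ over these ancestors, which completes the proof. ∎

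### A.2 Pairwise Encoding

We use the Poincaré–Miranda theorem [19]: a continuous map from a box in $\mathbb R^r$ to $\mathbb R^r$ has a zero if, for each $i$, its $i$-th coordinate is positive on one of the two $i$-th faces and negative on the other.

*Proof of Lemma 3:* We first ignore the degrees. Fix a nonempty $T\subseteq[r]$ of even size $t$, and let $x\ge0$. For each $w\in\{\pm1\}^T$ with $\prod_iw_i=1$, add an auxiliary spin with coupling $xw_i$ to each terminal $i\in T$. Summing out these spins gives $\prod_w2\cosh(x\langle w,s\rangle)$.

As $w$ varies, $(w_is_i)_{i\in T}$ runs through all sign patterns with product $s^T$. The weight is thus proportional to $\exp(\psi_T(x)s^T)$, where

$$\psi_T(x)=\frac12\sum_{j=0}^t(-1)^j\binom tj\log\cosh\big(x(t-2j)\big).$$

The second difference of $j\mapsto|t-2j|$ equals $4$ at $j=t/2$ and vanishes elsewhere. Hence $|\psi_T(x)|/x\to2\binom{t-2}{t/2-1}>0$ as $x\to\infty$. For $x<0$, use the couplings for $|x|$, with their signs reversed at one fixed terminal. The couplings are then continuous in $x$, and $\psi_T$ is odd.

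Let $c_T$ be the Fourier coefficients of $\log V$. Superpose the constructions for all nonempty even $T$, with parameters $\mathbf x=(x_T)$. On a large enough box, the map $\mathbf x\mapsto(\psi_T(x_T)-c_T)_T$ satisfies the sign conditions above.

Now replace each spin by a path of copies, one for each incident edge, with coupling $\Gamma$ along the path. For a terminal, add one more copy at the end of the path to serve as the terminal. This gives the required degrees.

A configuration with a nonconstant path is penalized by a factor of at most $e^{-2\Gamma}$. So as $\Gamma\to\infty$, the nonconstant even Fourier coefficients of the logarithm of the summed weight converge to $(\psi_T(x_T))_T$, uniformly on the box. For some finite $\Gamma$ the sign conditions still hold, and some $\mathbf x$ then gives exactly the coefficients $c_T$. The odd coefficients vanish on both sides by symmetry. ∎

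*Proof of Lemma 4:* (a) Call the following quantities *listed*:

- the noise bits of the bundles touched by $S$;
- the public variables occurring in those noise bits;
- the public variables with a core spin or switch spin in $S$.

There are at most $C$ listed quantities. We claim that $\mathbb E[\sigma^S\mid\xi]$ depends only on them.

Since $|S|<K$, there is $j\in[K]$ such that $S$ contains no core spin of a $j$-th share and no auxiliary spin of any gadget $V_{B,j}$. Sum out the following spins, none of which is in $S$: the auxiliary spins of all gadgets $V_{B,j}$, the auxiliary and carry spins of all untouched bundles, and the switch spins of all unlisted leaves.

By (7), the remaining weight is a function of $\xi$ times a product $\Pi$ of three kinds of terms:

- the factors $V_{B,j}$ of touched bundles;
- the full gadget weights for $V_{B,j'}$, $j'\ne j$, of touched bundles;
- the switch weights of listed leaves.

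Given $\xi$, the remaining spins have law proportional to $\Pi$.

Let $\xi$ and $\xi'$ agree on the listed quantities. For each private variable on which they differ, flip one core spin of its $j$-th share. For each public variable on which they differ, flip one of its core spins. This is a bijection from configurations with value $\xi$ to configurations with value $\xi'$, and it fixes the spins in $S$.

If $g$ lies in a touched bundle, then $g$ and $\mathrm{pub}(g)$ are unchanged. An even number of its private variables therefore change, and $x_{g,j}$ is unchanged. So the first kind of term in $\Pi$ is preserved. The other two kinds contain no flipped spin. This proves the claim.

The conditional expectation is the same under $P$ and $Q$ and is bounded by $1$. It is thus a combination of at most $C$ monomials in the listed quantities, with coefficients bounded by $1$. As $S$ is good, Lemma 2 applies to each monomial.

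(b) Suppose $i\in S$ is close to no other spin of $S$. Given the core spins, different gadgets are independent, so

$$\mathbb E[\sigma^S\mid\text{core}]=\mathbb E[\sigma_i\mid\text{core}]\cdot\mathbb E[\sigma^{S\setminus\{i\}}\mid\text{core}].$$

Flip both core spins of every bit associated with $i$. No bit changes, so the law of the core spins is preserved. The first factor changes sign, because gadgets have no external field. The second factor does not involve the flipped spins. Hence the expectation is zero under both models. ∎

### A.3 Moments and Arbitrary Statistics

*Proof of Theorem 2:* Pad $P$ and $Q$ with $p-m$ isolated spins. Moments involving a padding spin vanish. Every other set of size at most $k$ is good, and $C\varepsilon^{1-\eta}\le p^{-\gamma}$ for large $p$. Thus (4) follows from Lemma 4(a). The sparsity of the covariances follows from Lemma 4(b). ∎

**Lemma 5** *(a) The number of paired sets of size $j\ge1$ is at most $(Cm/j)^{j/2}$.*

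*(b) For $U\subseteq[m]$, the number of paired sets $S$ with $|S|<K$ and $|S\setminus U|=i$ is at most $C_{|U|}\,m^{i/2}$.*

*Proof:* (a) The closeness graph on a paired set has no isolated vertex. Two-color a spanning forest and take the smaller color class. This gives at most $j/2$ spins whose closed neighborhoods cover the set. There are at most $(2em/j)^{j/2}$ choices for these spins, and then at most $C^j$ choices for the set.

(b) A component of the closeness graph on $S$ has fewer than $K$ spins, so any one of its spins determines it up to $C$ choices. At most $|U|$ components meet $U$. The others have at least two spins each, so there are at most $i/2$ of them. ∎

*Proof of Theorem 1:* Let $\tau=p^{-\gamma}$, and let $\pi:[m]\to[p]$ be a uniformly random injection. Place $P$ and $Q$ on the image of $\pi$ and leave the other spins isolated. This gives $P_\pi,Q_\pi\in\mathcal I_p(d,\alpha,\beta)$ with different graphs.

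Fix $f:\{\pm1\}^p\to[-1,1]$. By Lemma 4(b),

$$\mathbb E_{P_\pi}f-\mathbb E_{Q_\pi}f=\sum_{S\text{ paired}}\hat f(\pi S)\big(\mathbb E_P\sigma^S-\mathbb E_Q\sigma^S\big)=Y_1+Y_2+Y_3.$$

Here $Y_1$ collects the sets with $|S|\ge K$, $Y_2$ the smaller sets that are not good, and $Y_3$ the good sets. Since $\pi S$ is uniform among sets of its size, Parseval's identity gives

$$\|\hat f(\pi S)\|_{L^2(\pi)}\le\binom p{|S|}^{-1/2}\le(|S|/p)^{|S|/2}. \tag{10}$$

*Large sets.* By (10), Lemma 5(a) and the choice of $K$, for large $p$,

$$\|Y_1\|_{L^2}\le2\sum_{j\ge K}(Cm/p)^{j/2}\le Cp^{-(k+1)/2}.$$

*Small sets that are not good.* Such a set contains a subset $U$ of $k+1$ spins that touch bundles of a single family. There are at most $Cm$ choices of $U$. By (10) and Lemma 5(b),

$$\|Y_2\|_{L^2}\le Cm\sum_{i<K}m^{i/2}p^{-(k+1+i)/2}\le Cm\,p^{-(k+1)/2}.$$

Markov's inequality now gives

$$\mathbb P(|Y_1+Y_2|>\tau)\le Cp^{4\gamma'+2\gamma-(k+1)}. \tag{11}$$

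*Good sets.* By Lemma 4(a), $|Y_3|\le C\varepsilon^{1-\eta}Z$, where $Z$ is the sum of $|\hat f(\pi S)|$ over all paired $S$ with $|S|<K$. We show that $\mathbb EZ^r\le C_r$ for every fixed integer $r\ge1$.

Expand $Z^r$ as a sum over $S_1,\dots,S_r$. Fix the first $r-1$ sets, let $U$ be their union, and condition on the restriction of $\pi$ to $U$. If $|S_r\setminus U|=i$, then $\pi S_r$ is conditionally uniform over $\binom{p-|U|}i$ distinct sets. By Parseval's identity and the Cauchy–Schwarz inequality, the conditional mean of $|\hat f(\pi S_r)|$ is at most $C_rp^{-i/2}$. By Lemma 5(b), the sum over $S_r$ is at most $C_r\sum_{i<K}(m/p)^{i/2}\le C_r$. Induction on $r$ gives the moment bound.

Since $\gamma'(1-\eta)>\gamma$, a large enough $r$ yields

$$\mathbb P(|Y_3|>\tau)\le C_r\,p^{-r(\gamma'(1-\eta)-\gamma)}\le Cp^{-(k+1)}. \tag{12}$$

Now let $\mathbf f$ have size $L\le p^{k+1-6\gamma'}$. By (11), (12) and a union bound,

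$$\mathbb P\big(\|\mathbb E_{P_\pi}\mathbf f-\mathbb E_{Q_\pi}\mathbf f\|_\infty>2\tau\big)\le Cp^{2\gamma-2\gamma'}\to0.$$

So (2) fails for large $p$. As $k+1=\lfloor d/2\rfloor$, this proves (3). ∎

*Proof of Corollary 1:* Theorem 1 or Theorem 2 gives two models with different graphs whose mean vectors are both within $p^{-\gamma}$ of their midpoint. Put $t=\sqrt{(d+2)\log p/n}$, so that $t\ge p^{-\gamma}$.

The summary has at most $p^{d/2}$ entries. By Hoeffding's inequality, under either model all empirical averages are within $t$ of their means with probability at least $1-2/p$. On this event, the adversary can move them to the midpoint. Given the midpoint, the estimator errs with probability at least $1/2$ for one of the two models. ∎

## B Proofs of the Upper Bounds

Let $W=d\beta$. In every model of the class, $\operatorname{Var}(\sigma_j\mid\sigma_{-j})\ge\cosh^{-2}W\ge e^{-2W}$. Hence

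$$\mathbb E\langle u,\sigma\rangle^2\ge e^{-2W}\|u\|_\infty^2\qquad\text{for all }u\in\mathbb R^p. \tag{13}$$

*Proof of Theorem 3:* Let $J$ and $J'$ be models of the class whose relevant moments agree within $2\tau$, and set $\Delta=J-J'$. By (2), it suffices to show that $\|\Delta\|_\infty<\alpha$.

(a) Let $H_\Delta=\sum_{i<j}\Delta_{ij}\sigma_i\sigma_j$ and $\|\Delta\|_2^2=\sum_{i<j}\Delta_{ij}^2$. The union of the two graphs has degree at most $2d$ and at most $pd$ edges. Thus

$$\int_0^1\operatorname{Var}_{J'+t\Delta}(H_\Delta)\,dt=\mathbb E_JH_\Delta-\mathbb E_{J'}H_\Delta\le2\tau\sqrt{pd}\,\|\Delta\|_2.$$

Greedy coloring splits the union into at most $8d^2$ induced matchings. Take the matching with the largest sum of $\Delta_{ij}^2$, and condition on all spins outside it. The matched pairs become independent, and $H_\Delta$ becomes a sum of functions of single pairs.

Each state of a pair has conditional probability at least $e^{-4W}/4$. So the pair $(i,j)$ contributes variance at least $e^{-4W}\Delta_{ij}^2$, and the integrand is at least $e^{-4W}\|\Delta\|_2^2/(8d^2)$. It follows that $\|\Delta\|_2\le16d^{5/2}e^{4W}\tau\sqrt p$. This is less than $\alpha$ for $\tau=c/\sqrt p$ with $c$ small.

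(b) Fix $i$, and let $H=\sum_jJ_{ij}\sigma_j$ and $H'=\sum_jJ'_{ij}\sigma_j$. Write $H'=H_1+H_2$, where each part has at most $\lceil d/2\rceil$ terms. Define

$$\varphi=(H-H')\Big(\frac{1+\sigma_i}2e^{-2H_1}-\frac{1-\sigma_i}2e^{2H_2}\Big).$$

This is a bounded function of at most $2d+1$ spins, with Fourier degree at most $\lceil d/2\rceil+2$. Hence $|\mathbb E_J\varphi-\mathbb E_{J'}\varphi|\le C\tau$.

In a model whose local field at $i$ is $F$,

$$\mathbb E[\varphi\mid\sigma_{-i}]=(H-H')\,e^{H_2-H_1}\,\frac{\sinh(F-H')}{\cosh F}.$$

This vanishes for $F=H'$, and is at least $e^{-2W}(H-H')^2$ for $F=H$. By (13), $\max_j\Delta_{ij}^2\le Ce^{4W}\tau$, which is less than $\alpha^2$ for a small constant $\tau$. ∎

*Proof of Theorem 4:* Fix a column $i$. On the set $\{x:x_i=0,\ \|x\|_1\le W\}$, consider the convex function

$$\Phi(x)=\mathbb E\big[\log\cosh\langle x,\sigma\rangle-\sigma_i\langle x,\sigma\rangle\big].$$

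Column $i$ of $\mathbf G$ approximates its gradient within $2\tau$. The gradient in the coordinates $j\neq i$ vanishes at the true column $J_i$, because $\mathbb E[\sigma_i\mid\sigma_{-i}]=\tanh\langle J_i,\sigma\rangle$. By (13), the second derivative of $\Phi$ along a direction $u$ lies between $e^{-4W}\|u\|_\infty^2$ and $\|u\|_1^2$.

Step 4 moves toward a point that minimizes the linearization of $\Phi$ to within $4W\tau$. Let $x^t$ be the column after $t$ iterations, and put $r_t=\Phi(x^t)-\Phi(J_i)-4W\tau$. Then

$$r_{t+1}\le\frac t{t+2}\,r_t+\frac{8W^2}{(t+2)^2}.$$

Induction gives $r_T\le8W^2/(T+2)$ for $T\ge1$. The lower bound on the second derivative gives $\Phi(x)-\Phi(J_i)\ge\frac12e^{-4W}\|x-J_i\|_\infty^2$ on the feasible set. Applying this to the final iterate completes the proof. ∎
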